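# Transmitting Before Sampling: The High-Resolution Age-Distortion Tradeoff of Gaussian Sources with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter watches a Gaussian process and reports samples of it over a noiseless link that carries one bit per unit time, with no separate channel for time stamps. We determine the smallest age of information (AoI) compatible with mean-squared error $D$ per sample, over all causal policies, to within $O(\log\log\frac1D)$ as $D\to0$. The result needs two determinant conditions on the covariance. They hold for stationary sources whose spectral density is bounded below on an interval, and for controllable linear systems whose unstable entropy is below the link rate. The bound is attained by sending digits of a forecast of each sample before the sample is taken. For scalar stationary sources in this class, the minimum AoI is $\frac14\log_2\frac1D+\frac12\log_2(1+D_c/D)$ to the stated accuracy, where $D_c$ is an explicit functional of the spectrum. For a low-pass source with band edge $\Omega$ and a wideband noise floor of power proportional to $D$, the asymptotic slope of AoI against log distortion is $-\big(\frac14+\frac1\pi\arctan\frac{\Omega}{\ln2}\big)$. The slope $-\frac34$ known for i.i.d. sources is the infinite-bandwidth end of this law.

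## I. Introduction

A remote monitor of an analog quantity needs reports that are both recent and precise. On a link of limited rate these requirements compete, because each extra bit of precision takes time to send. The quantities being monitored, such as the position of a vehicle, also have memory. Part of the next sample is therefore known to the transmitter before the sample exists, and the link could already be carrying that part. The best possible tradeoff between freshness and precision must account for this.

Freshness is commonly measured by the age of information (AoI) [1]. Age-optimal waiting was studied in [2], and age-optimal lossless codes for i.i.d. symbols in [3]. In [4], distortion is a prescribed function of processing time. The closest work to ours is that of Li and Zhang [5]. They optimized a sampler, a scalar quantizer and a prefix-free code for an analog source whose values at distinct instants are independent, and found that the AoI behaves as $\frac34\log_2\frac1D$. For Gauss-Markov sources, [6] and [7] optimize particular schemes that sample first and encode afterwards. Guo and Kostina [8] solved a joint design problem for the Wiener process in which timing is free and delay does not depend on codeword length. Delayed coding of many parallel copies of a correlated source is treated in [9], and the rate needed for unstable systems in [10], [11]. To our knowledge, the minimum AoI over all causal policies has not been determined at high resolution for general Gaussian sources with memory.

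This paper keeps the link and the two performance measures of [5]. The source is now a Gaussian process with memory, and the transmitter is any causal map from its path to a bit stream. We obtain the following results as $D\to0$, each with an error of $O(\log\log\frac1D)$.

1. Under Conditions A and B below, we give a formula for the minimum AoI in terms of the forecast error covariance (Theorem 1). The lower bound covers signal-dependent sampling, preemption, joint coding of several samples and shared randomness.
2. For scalar stationary sources whose spectral density is bounded below on an interval, the curve of AoI against log distortion has slope $-\frac14$ above an explicit critical distortion and slope $-\frac34$ below it (Theorem 2). For a bandlimited source with a noise floor, the critical distortion is governed by a harmonic measure of the band. This yields the arctangent law (Theorem 3).
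3. For these stationary sources, a transmitter that sees only suitably separated samples cannot improve on $-\frac34$ (Proposition 1). Sampling first can thus cost a factor of three in age.
4. For a controllable $k$-dimensional linear system with unstable entropy $h<1$, the slope is $-\big(\frac k2+\frac{k}{4(1-h)}\big)$ (Theorem 4).

Several ingredients have earlier sources. Sending data ahead of a snapshot is the idea of pre-copy migration [12], and the early settling of leading digits is used for unstable processes in [11]. Our latency term has the form of Cruz's delay bound [13]. Our digits are dithered one-bit quantizers as in [14], used for binning as in [15]. Lemma 3 uses Ingham's argument [16]. Fractional powers of the noise level are familiar in analytic extrapolation [17].

Section II sets up the problem. Section III states and proves the results, Section IV evaluates the arctangent law, and Section V concludes. The appendices contain the remaining proofs.

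## II. System Model

We write $\log$ for $\log_2$, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the positive semidefinite order.

The source is a centered, jointly measurable Gaussian process $X_t\in\mathbb R^k$. It is indexed by $t\ge0$, or by $t\in\mathbb R$ when it is stationary. At time $t$ the transmitter knows the whole past $\mathcal F_t=\sigma(X_s:s\le t)$. We assume that the forecast error covariance
$$V(u)=\operatorname{Cov}(X_{t+u}\mid\mathcal F_t),\qquad u\ge0,$$
is the same for all $t\ge0$. Then $V(0)=0$ and $V$ is nondecreasing. We also assume that the following hold for some $h\in[0,1)$, $K\ge2$ and $g>0$.

**Condition A.** Whenever $m\ge1$, $t_1\ge g$ and $t_{i+1}-t_i\ge g$ for all $i<m$,
$$\det\operatorname{Cov}(X_{t_1},\dots,X_{t_m})\ge K^{-m}4^{ht_m}.$$

**Condition B.** For every integer $G\ge1$ there are matrices $A_G,\Sigma_G$ such that $\operatorname{Cov}(X_{t+G}-A_GX_t)\preceq\Sigma_G$ for all $t\ge0$, and
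$$\det(I+A_GA_G^{\mathsf T}+\Sigma_G)\le(KG)^K4^{hG}.$$

Informally, well-separated samples are nondegenerate, and uncertainty grows at $h$ bits per unit time over long horizons. Unless stated otherwise, $C$ denotes a constant that depends only on $(k,h,K)$ and may change from line to line.

### A. Causal Policies

The two ends share a random seed $\Theta$, independent of the source. At each integer time $t\ge0$ the transmitter chooses a bit $B_t$ as a function of $\Theta$ and $\mathcal F_t$. The bit arrives at time $t+1$.

At each integer time $t\ge1$ the receiver may *deliver* one update $(U,\hat X)$, consisting of a real time stamp $U\in[0,t]$ and an estimate of $X_U$. The decision to deliver and the update itself are functions of $\Theta,B_0,\dots,B_{t-1}$. The update has *latency* $t-U$ and error $e_t=|X_U-\hat X|^2$. We set $e_t=0$ if nothing is delivered.

A policy is any such pair of rules. The schemes of [5] with integer codeword lengths and integer waiting times are included, since their time stamps can be computed from the received bits.

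### B. Overall Optimization Problem

Let $U_t$ be the stamp of the latest update delivered by the real time $t$, with $U_t=0$ before the first one. Put $\Delta_t=t-U_t$ and
$$\mathrm{AoI}=\limsup_{N\to\infty}\frac1N\,\mathbb E\int_0^N\Delta_t\,dt .$$
Let $\mathrm{AoI}^*(D)$ be the infimum of the AoI over all policies satisfying
$$\limsup_{N\to\infty}\frac{\mathbb E\sum_{t\le N}e_t}{\mathbb E[\text{number of updates delivered by time }N]}\le D. \tag{1}$$

For $D<1$ define
$$r=\tfrac12\log\tfrac1D,\qquad \varphi(u)=\tfrac12\log\det\big(I+V(u)/D\big),$$
$$\ell=\max_{u\in\{0,1,2,\dots\}}\{\varphi(u)-u\},\qquad T=\frac{kr}{1-h}. \tag{2}$$
Roughly $\varphi(u)$ bits of a sample are still undetermined $u$ time units before it is taken. Only $u$ of them can be sent by the sampling time, so $\ell$ is the unavoidable backlog.

Since $V(u)\preceq\Sigma_u$, Condition B gives $\varphi(u)\le kr+hu+\frac K2\log(Ku)$ for integers $u\ge1$. Hence the maximum in (2) is attained, and
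$$0\le\ell\le kr+C. \tag{3}$$

### C. Preliminaries

**Lemma 1.** Let $Z$ be a Gaussian vector in $\mathbb R^d$ with covariance $Q$. For all $y\in\mathbb R^d$ and $\varepsilon>0$,
$$\mathbb P(\|Z-y\|_\infty\le\varepsilon)\le\frac{\varepsilon^d}{\sqrt{\det Q}},\qquad 
\mathbb P(|Z-y|\le\varepsilon)\le\frac{2^{d/2}}{\sqrt{\det(I+Q/\varepsilon^2)}}.$$

*Proof.* For the first bound, multiply the volume $(2\varepsilon)^d$ by the maximum of the density. For the second, use an eigenbasis of $Q$. The coordinates are independent, and one of variance $v$ lies within $\varepsilon$ of a given point with probability at most $\min\{1,\varepsilon/\sqrt v\}\le\sqrt2\,(1+v/\varepsilon^2)^{-1/2}$. ∎

We normalize the spectral density of a stationary source by $\mathbb E X_{t+u}X_t^{\mathsf T}=\frac1{2\pi}\int e^{i\omega u}\Phi(\omega)\,d\omega$. Put $\kappa=\ln2$, which is the link rate in nats, and let
$$(\mathcal Pf)(\omega)=\frac1\pi\int_{\mathbb R}\frac{\kappa f(x)}{\kappa^2+(\omega-x)^2}\,dx$$
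be the Poisson integral at height $\kappa$. We quote the Kolmogorov-Krein prediction theorem [18, Ch. XII].

**Lemma 2.** Let $X$ be a scalar stationary Gaussian process with spectral density $\Phi$. If $\int\frac{\ln\Phi(\omega)}{1+\omega^2}d\omega=-\infty$, then $V\equiv0$. Otherwise $V(u)=\int_0^u\psi(s)^2ds$ for a real function $\psi$ with $\int_0^\infty\psi^2=\mathbb EX_0^2$. Its Laplace transform $\Psi$ is the outer factor of $\Phi$, so that $\ln|\Psi(\kappa+i\omega)|^2=(\mathcal P\ln\Phi)(\omega)$.

For stationary sources we use the following hypothesis.

**Condition S.** The source is stationary with a spectral density $\Phi$, it has $\mathbb E|X_0|^2\le\sigma^2$, and $\Phi\succeq\alpha I$ on some interval of length $2w$, where $\alpha,w>0$.

**Lemma 3.**

(i) Condition S implies Conditions A and B with $h=0$, $g=6/w$, and $K$ depending only on $k$, $\sigma^2$ and $\alpha w$.

(ii) Let $dX_t=AX_t\,dt+H\,dW_t$ with $X_0=0$, where $W$ is a standard Wiener process and $(A,H)$ is controllable. Let $z_1,\dots,z_k$ be the eigenvalues of $A$, and suppose that the unstable entropy $h=(\log e)\sum_i\max\{\operatorname{Re}z_i,0\}$ is less than $1$. Then Conditions A and B hold with this $h$ and $g=1$.

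*Proof.* See Appendix A. ∎

## III. Main Results

**Theorem 1.** Under Conditions A and B there are $C$ and $D_0>0$, depending only on $(k,h,K)$, such that for all $D\le D_0$,
$$\ell+\frac T2-g-C\log r\ \le\ \mathrm{AoI}^*(D)\ \le\ \ell+\frac T2+C\log r. \tag{4}$$
The upper bound is achieved by a policy that quantizes uniformly, delivers every sample it takes, and has squared error at most $D$ on every update.

*Remark 1.* The constants do not depend on how predictable the source is over short horizons. This uniformity lets the source vary with $D$ in the next two theorems.

*Remark 2.* The upper bound uses only second moments. With linear forecasts, it holds for every centered process having the same covariance.

**Theorem 2.** Let a scalar Gaussian source satisfy Condition S, and define
$$D_c=\frac1{2\pi}\int_{\mathbb R}\exp\{(\mathcal P\ln\Phi)(\omega)\}\,d\omega,$$
with $\exp(-\infty)=0$. As $D\to0$,
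$$\mathrm{AoI}^*(D)=\frac14\log\frac1D+\frac12\log\Big(1+\frac{D_c}D\Big)+O\Big(\log\log\frac1D\Big), \tag{5}$$
uniformly over all sources with the same $(\sigma^2,\alpha,w)$. In particular, for a fixed source, $\mathrm{AoI}^*(D)/\log D$ tends to $-\frac34$ if $\int\frac{\ln\Phi(\omega)}{1+\omega^2}d\omega>-\infty$, and to $-\frac14$ otherwise.

The second case includes bandlimited sources, which can be extrapolated exactly. The next theorem shows how much of the gain survives when noise prevents exact extrapolation.

**Theorem 3.** Let $\mathcal B$ be a nonempty symmetric finite union of bounded intervals of positive length. Let $\Phi_0$ be even, zero outside $\mathcal B$, and between two positive constants on $\mathcal B$. Consider the scalar stationary Gaussian source with
$$\Phi(\omega)=\Phi_0(\omega)+\frac{\nu}{1+\omega^2},\qquad0\le\nu\le1,$$
and put $\mu=\max_\omega(\mathcal P\mathbf 1_{\mathcal B})(\omega)\in(0,1)$. As $D\to0$, uniformly in $\nu$,
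$$\mathrm{AoI}^*(D)=\frac14\log\frac1D+\frac12\log\Big(1+\frac{\nu^{1-\mu}}D\Big)+O\Big(\log\log\frac1D\Big). \tag{6}$$
In particular, for $\mathcal B=[-\Omega,\Omega]$ and $\nu=D$,
$$\lim_{D\to0}\frac{\mathrm{AoI}^*(D)}{\log D}=-\Big(\frac14+\frac1\pi\arctan\frac\Omega{\ln2}\Big). \tag{7}$$

*Remark 3.* The noise floor has power $\nu/2$, so (7) describes reproduction at about the noise level of the source itself. The number $\mu$ is the largest harmonic measure of the band seen from height $\ln2$. In this regime it is the fraction of a sample's bits that cannot be sent in advance.

**Theorem 4.** For a fixed linear system as in Lemma 3(ii), as $D\to0$,
$$\mathrm{AoI}^*(D)=\Big(\frac k2+\frac k{4(1-h)}\Big)\log\frac1D+O\Big(\log\log\frac1D\Big).$$

The gains in Theorems 2 and 3 disappear if the compressor sees only separated samples.

**Proposition 1.** Assume Condition S. Suppose that samples are taken at integer times at least $6/w$ apart, each time being a function of $\Theta$ and the earlier samples. Suppose that $B_t$ depends only on $\Theta$ and the samples taken by time $t$, and that every stamp is a sampling time. If (1) holds, then
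$$\mathrm{AoI}\ge\frac{3k}4\log\frac1D-O\Big(\log\log\frac1D\Big).$$

*Proof.* See Appendix E. ∎

The proof of Theorem 1 has three steps. Subsection A shows that accurate updates can have neither latency much below $\ell$ nor average spacing much below $T$. Subsection B builds a code for one sample that starts before the sample exists. Subsection C repeats this code so that both limits are met together. Theorems 2–4 are derived in Subsection D. Throughout, $r$ exceeds a constant depending only on $(k,h,K)$.

### A. Lower Bound for All Causal Policies

Fix a policy satisfying (1). Put $\varepsilon=r\sqrt D$, and call an update *accurate* if $e_t\le\varepsilon^2$. At most $N$ updates are delivered by time $N$, so (1) gives $\mathbb E\sum_{t\le N}e_t\le(D+o(1))N$. By Markov's inequality,
$$\mathbb E[\text{number of inaccurate updates by time }N]\le(1+o(1))N/r^2. \tag{8}$$
Let $u^*$ attain the maximum in (2), and set
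$$a=\max\{0,\lfloor\ell-(k+2)\log r-k\rfloor\},\qquad T'=T-\frac{k+2}{1-h}\log r .$$

**Lemma 4.** For every integer $t\ge a+u^*$, the probability that an accurate update of latency less than $a$ is delivered at time $t$ is at most $r^{-2}$.

*Proof.* See Appendix B. ∎

Call an update *useful* if it is accurate, its stamp is at least $g$, and its latency lies in $[a,a+T']$.

**Lemma 5.** With probability tending to one as $N\to\infty$, the stamps of the useful updates delivered by time $N$ can be covered by at most $N/T'$ intervals of length $g$.

*Proof.* See Appendix C. ∎

*Proof of the lower bound in Theorem 1.* Fix $x\in[0,a+T']$. We bound the measure of the set of times $\tau\in[0,N]$ with $\Delta_\tau<x$. Times before the first delivery contribute at most $x$. At any other such time, the receiver holds an update with stamp $U$, delivered at a time $t$, where
$$U\le t\le\tau<U+x.$$

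If this update is useful, then $\tau\in[U+a,U+x)$. This is impossible when $x\le a$. When $x>a$, on the event of Lemma 5, all such times together have measure at most $(x-a+g)N/T'$.

Otherwise, since $t-U<x\le a+T'$, the update is of one of three kinds:

- it is inaccurate;
- it is accurate with latency less than $a$;
- it has $U<g$, and hence $t<g+a+T'$.

By (8) and Lemma 4, the expected number of updates of these kinds by time $N$ is at most $(2+o(1))N/r^2$. Each accounts for measure at most $x$, because $\tau\in[t,t+x)$. Therefore
$$\limsup_{N\to\infty}\frac1N\int_0^N\mathbb P(\Delta_\tau<x)\,d\tau\le\mathbf 1\{x>a\}\frac{x-a+g}{T'}+\frac{2x}{r^2}.$$
We have $\mathbb E\Delta_\tau\ge\int_0^{a+T'}\mathbb P(\Delta_\tau\ge x)\,dx$, so Fatou's lemma gives
$$\mathrm{AoI}\ge a+\frac{T'}2-g-\frac{(a+T')^2}{r^2}.$$
By (3), the last fraction is at most $C$. The definitions of $a$ and $T'$ now give the lower bound in (4). ∎

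### B. A Compressor That Starts Before the Sample

In the next lemma, $Y$ is the quantized sample and $\bar Y$ is a rough guess known to the receiver. The vector $Z_u$ is the transmitter's forecast made $u$ slots before the sample.

**Lemma 6.** Let $Y\in\mathbb Z^k$ and $\bar Y,Z_1,\dots,Z_n\in\mathbb R^k$ be random vectors, with $n\ge1$. Let $\Gamma\succeq I$ and $I\preceq\Gamma_1\preceq\dots\preceq\Gamma_n$ be fixed matrices such that
$$\mathbb E(Y-\bar Y)(Y-\bar Y)^{\mathsf T}\preceq\Gamma,\qquad\mathbb E(Y-Z_u)(Y-Z_u)^{\mathsf T}\preceq\Gamma_u .$$
Let $\theta$ be uniform on $[0,1)$ and independent of these vectors. For an integer $b\ge1$, put
$$\rho=\tfrac12\log\det\Gamma,\qquad\lambda=\max_{1\le u\le n}\{\tfrac12\log\det\Gamma_u-u\},$$
$$\Lambda=\max\{\rho-n,\lambda\}+2kb+k+2 .$$
Then there are bits $\beta_1,\dots,\beta_n$, with $\beta_u$ a function of $(Z_u,\theta)$ alone, and a prefix-free code on $\mathbb Z^k$ determined by $(\bar Y,\beta_1,\dots,\beta_n,\theta)$, such that the length $L$ of the codeword of $Y$ satisfies
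$$\mathbb E\big[L^2\mathbf 1\{L>\Lambda\}\big]\le C(1+\rho)^2\sqrt{n2^{-b}}. \tag{9}$$
Here $C$ depends only on $k$.

*Proof.* See Appendix D. ∎

Each $\beta_u$ is one dithered binary digit of the current forecast, chosen well above the forecast error. These digits come from different forecasts and different linear functionals, so they are not the expansion of any one number. The proof shows that each digit still halves the receiver's list of candidates exactly. Consequently the safety margin $b$ is paid only a bounded number of times per sample, however many digits are sent.

### C. Joint Sampling and Compression Policy

*Proof of the upper bound in Theorem 1.*

*Parameters.* Let $\delta=2\sqrt{D/k}$, and let $Y_t\in\mathbb Z^k$ be $X_t/\delta$ rounded coordinatewise. Then $|X_t-\delta Y_t|^2\le D$. With a constant $C_1$ to be chosen, set
$$n=\max\{1,\lceil T-\ell\rceil\},\qquad M=\lceil\ell+C_1\log r\rceil,\qquad T_0=n+M .$$
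By (3),
$$T\le n+\ell\le T+C. \tag{10}$$
The shared seed is a single uniform variable $\theta$.

*The code for a fixed time and gap.* For deterministic integers $S\ge G\ge T_0$, apply Lemma 6 with
$$Y=Y_S,\qquad\bar Y=A_GY_{S-G},\qquad Z_u=\mathbb E[X_S\mid\mathcal F_{S-u}]/\delta,\qquad b=\lceil12\log G\rceil,$$
$$\Gamma=\frac kD\big(I+A_GA_G^{\mathsf T}+\Sigma_G\big),\qquad\Gamma_u=k\big(I+V(u)/D\big).$$
To check its hypotheses, note that the rounding error $\zeta_t=Y_t-X_t/\delta$ satisfies $\zeta_t\zeta_t^{\mathsf T}\preceq\frac k4I$, that $\delta^{-2}=\frac k{4D}$, and that
$$Y-Z_u=\frac{X_S-\mathbb E[X_S\mid\mathcal F_{S-u}]}\delta+\zeta_S,\qquad 
Y-\bar Y=\frac{X_S-A_GX_{S-G}}\delta+\zeta_S-A_G\zeta_{S-G}.$$
The moment bounds follow, since the outer product of a sum of $j$ vectors is at most $j$ times the sum of their outer products. Write $L(S,G)$ for the resulting length and $\Lambda(G)$ for the threshold.

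Let $G=T_0+x$ with $x\ge0$. Condition B gives $\rho\le kr+hG+C\log G$, and (10) gives $kr\le(1-h)(n+\ell)$. Hence
$$\rho-n\le(1-h)\ell+hM+hx+C\log G .$$
Also $\lambda\le\ell+C\le(1-h)\ell+hM+C$. Thus there is $C_2$, depending only on $k$ and $K$, such that
$$\Lambda(G)\le M-(1-h)C_1\log r+hx+C_2\log G .$$
Choose $C_1=(2C_2+1)/(1-h)$ and put $\gamma=(1+h)/2<1$. For large $r$ we have $T_0\le r^2$, so $\log G\le2\log r+\log(1+x)$. Moreover $hx+C_2\log(1+x)\le\gamma x+C$. For large $r$ it follows that
$$\Lambda(T_0+x)\le M+\gamma x\qquad\text{for all integers }x\ge0. \tag{11}$$

The actual sampling times will be random, so we control all times and gaps together. Define $\xi_S\ge0$ by
$$\xi_S^2=\sum_{G=T_0}^SL(S,G)^2\,\mathbf 1\{L(S,G)>\Lambda(G)\}.$$
Since $\rho\le CG$, $n\le G$ and $T_0\ge r$, inequality (9) gives
$$\mathbb E\xi_S^2\le C\sum_{G\ge T_0}G^2\,G^{-11/2}\le Cr^{-2}. \tag{12}$$

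*The policy.* Every codeword shorter than $M$ bits is padded with zeros to length $M$. Write $M+x_j$ for the padded length of the $j$th codeword. The first sample is taken at $S_0=0$, and $Y_0$ is sent with an Elias code [19], so $\mathbb Ex_0^2<\infty$.

The update $(S_j,\delta Y_{S_j})$ is delivered at time $S_j+M+x_j$. At that moment both ends know the next gap $G=T_0+x_j$ and the next sampling time $S_{j+1}=S_j+G$, which is $n$ slots away. They use the code for $(S_{j+1},G)$ as follows.

1. For $u=n,\dots,1$, the transmitter sends $\beta_u$ at time $S_{j+1}-u$.
2. At time $S_{j+1}$ it takes the sample and starts sending the codeword of $Y_{S_{j+1}}$.

This policy is causal, and every update has error at most $D$.

*The age.* By (11) and the definition of $\xi_S$, on every sample path,
$$x_{j+1}\le\gamma x_j+\xi_{S_{j+1}}.$$
Let $J$ be the last index with $S_J\le N$. The $S_j$ are distinct integers, so Minkowski's inequality gives
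$$(1-\gamma)\Big(\sum_{j\le J}x_j^2\Big)^{1/2}\le x_0+\Big(\sum_{S\le N}\xi_S^2\Big)^{1/2}.$$
By (12),
$$\mathbb E\sum_{j\le J}x_j^2\le C\big(\mathbb Ex_0^2+Nr^{-2}\big). \tag{13}$$

The cycle between deliveries $j-1$ and $j$ has length $T_0+x_j$ and starts at age $M+x_{j-1}$. The integral of $\Delta_t-M-T_0/2$ over this cycle equals
$$(T_0+x_j)(x_{j-1}+x_j/2)\le2T_0(x_{j-1}^2+x_j^2),$$
where we used that the $x_j$ are nonnegative integers. The interval $[0,N]$ consists of complete cycles and at most two end pieces. On each end piece, both the length and the age are at most $2T_0+2\max_{j\le J}x_j$. Therefore
$$\int_0^N\Delta_t\,dt\le\Big(M+\frac{T_0}2\Big)N+CT_0\sum_{j\le J}x_j^2+CT_0^2 .$$
By (13) and (10),
$$\mathrm{AoI}\le M+\frac{T_0}2+\frac{CT_0}{r^2}\le\ell+\frac T2+C\log r .\qquad∎$$

### D. Evaluation of the Tradeoff

*Proof of Theorem 2.* By Lemma 3(i), Theorem 1 applies with $T/2=\frac14\log\frac1D$. It remains to evaluate $\ell$. If the logarithmic integral in Lemma 2 diverges, then $\ell=0$ and $D_c=0$, and (5) follows. Otherwise, Lemma 2 and Plancherel's theorem give
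$$D_c=\frac1{2\pi}\int|\Psi(\kappa+i\omega)|^2d\omega=\int_0^\infty4^{-s}\psi(s)^2ds>0 .$$
Let $v^*=\max_u4^{-u}V(u)$, with $u$ ranging over the nonnegative integers. Clearly $v^*\le D_c$. Splitting the last integral at the integers gives
$$D_c\le\sum_{u=1}^{\lceil r\rceil}4^{1-u}V(u)+4^{-r}\sigma^2\le4\lceil r\rceil v^*+\sigma^2D .$$
The number $4^\ell=\max_u4^{-u}(1+V(u)/D)$ lies between $\max\{1,v^*/D\}$ and $1+v^*/D$. Hence
$$4^\ell\le1+D_c/D\le(1+\sigma^2+4\lceil r\rceil)\,4^\ell .$$
Taking logarithms proves (5). The two limits correspond to $D_c>0$ and $D_c=0$. ∎

*Proof of Theorem 3.* Condition S holds uniformly in $\nu$. The case $\nu=0$ is contained in Theorem 2, so let $\nu>0$. Uniformly in $x$ and $\nu$,
$$\ln\Phi(x)=(1-\mathbf 1_{\mathcal B}(x))\ln\nu-\ln(1+x^2)+O(1).$$
The Poisson integral of $\ln(1+x^2)$ is $\ln((1+\kappa)^2+\omega^2)$. Thus, up to factors depending only on $\Phi_0$,
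$$D_c\asymp\int_{\mathbb R}\frac{\nu^{1-(\mathcal P\mathbf 1_{\mathcal B})(\omega)}}{(1+\kappa)^2+\omega^2}\,d\omega .$$
The function $\mathcal P\mathbf 1_{\mathcal B}$ is Lipschitz and attains its maximum $\mu$. For an upper bound, replace it by $\mu$. For a lower bound, integrate over an interval of length $1/(1+\ln\frac1\nu)$ around a maximizer. This gives constants $c',c''>0$, depending only on $\Phi_0$, such that
$$\frac{c'\nu^{1-\mu}}{1+\ln\frac1\nu}\le D_c\le c''\nu^{1-\mu}.$$
If $\nu^{1-\mu}\le D$, then $\log(1+D_c/D)$ and $\log(1+\nu^{1-\mu}/D)$ are both $O(1)$. Otherwise $\ln\frac1\nu\le\frac1{1-\mu}\ln\frac1D$, and they differ by $O(\log\log\frac1D)$. So (5) implies (6).

For $\mathcal B=[-\Omega,\Omega]$ the maximum is at $\omega=0$, and $\mu=\frac2\pi\arctan(\Omega/\kappa)$. With $\nu=D$, the right side of (6) is $(\frac14+\frac\mu2)\log\frac1D+O(\log\log\frac1D)$, which proves (7). ∎

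*Proof of Theorem 4.* Controllability gives $V(1)\succ0$, so $\ell\ge\varphi(1)-1\ge kr-O(1)$. With (3), this gives $\ell=kr+O(1)$. Now apply Lemma 3(ii) and Theorem 1. ∎

## IV. Numerical Results

Consider a link of $R$ bits per second and a low-pass source of bandwidth $F$ hertz, with $\nu=D$. Then $\Omega=2\pi F/R$, and by (7) the minimum age in seconds is asymptotic to
$$\frac1R\Big(\frac14+\frac1\pi\arctan\frac{2\pi F}{R\ln2}\Big)\log\frac1D .$$
The table lists the coefficient in parentheses. It also lists the factor by which the coefficient $\frac34$ of Proposition 1 exceeds it.

| $F/R$ | $\to0$ | 0.01 | 0.05 | 0.1 | 0.5 | 1 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| Optimal coefficient | 0.250 | 0.279 | 0.385 | 0.484 | 0.681 | 0.715 | 0.750 |
| Cost factor of sampling first | 3.00 | 2.69 | 1.95 | 1.55 | 1.10 | 1.05 | 1.00 |

These values are evaluations of the limit $D\to0$, not simulations. The constants in the error term were not optimized, so the table does not predict the gain at moderate resolution.

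## V. Conclusion

For Gaussian sources satisfying Conditions A and B, the minimum AoI over all causal policies equals the forecast backlog $\ell$ plus half the period $T$, up to $O(\log\log\frac1D)$. It is achieved by uniform quantization with a fixed wait after each delivery, during which the link carries digits of a forecast of the next sample. For scalar sources satisfying Condition S, the tradeoff has slopes $-\frac14$ and $-\frac34$, and a Poisson integral of the log spectrum locates the change of slope.

Our error term is coarser than the $o(1)$ obtained in [5] for i.i.d. sources with real-valued codeword lengths and a narrower class of policies. The lower-order terms remain open. So do lower bounds for non-Gaussian sources with memory, and the regime in which $g$ is comparable to $T$, where the link is fast enough to sample near the Nyquist rate.

## Appendix A: Proof of Lemma 3

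(i) Let $\omega_0$ be the center of the interval in Condition S, and let $\chi(\omega)=(1-|\omega-\omega_0|/w)^+$. The Fourier transform of $\chi$ equals $w$ at $0$ and has modulus at most $4/(wt^2)$ at $t\ne0$. For times $t_j$ at least $g=6/w$ apart and vectors $y_j\in\mathbb R^k$,
$$\operatorname{Var}\Big(\sum_jy_j^{\mathsf T}X_{t_j}\Big)\ge\frac\alpha{2\pi}\int\chi(\omega)\Big|\sum_jy_je^{i\omega t_j}\Big|^2d\omega\ge\frac\alpha{2\pi}\Big(w-2\sum_{d\ge1}\frac4{wg^2d^2}\Big)\sum_j|y_j|^2 .$$
The expression in parentheses equals $w(1-\pi^2/27)\ge w/2$. Hence
$$\operatorname{Cov}(X_{t_1},\dots,X_{t_m})\succeq\eta I,\qquad\eta=\frac{\alpha w}{4\pi}. \tag{14}$$
This gives Condition A with $h=0$ whenever $K\ge\eta^{-k}$. For Condition B, take $A_G=0$ and $\Sigma_G=\operatorname{Cov}X_0$. The determinant is then at most $(1+\sigma^2)^k$.

(ii) Here $V(u)=\int_0^ue^{As}HH^{\mathsf T}e^{A^{\mathsf T}s}ds$, and controllability gives $V(\frac12)\succeq cI$ for some $c>0$. For $u\ge1$ put $Q=e^{A(u-1/2)}$. Keeping only the intervals $[0,\frac12]$ and $[u-\frac12,u]$ in the integral gives $V(u)\succeq c(I+QQ^{\mathsf T})$.

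By Weyl's inequality, the product of the $j$ largest singular values of $Q$ is at least the product of its $j$ largest eigenvalue moduli. Taking $j$ to be the number of eigenvalues outside the unit circle, we get
$$\det V(u)\ge c^k4^{h(u-1/2)}.$$
By the Markov property, $\det\operatorname{Cov}(X_{t_1},\dots,X_{t_m})=\prod_i\det V(t_i-t_{i-1})$ with $t_0=0$. Condition A follows with $g=1$.

For Condition B, take $A_G=e^{AG}$ and $\Sigma_G=V(G)$. Pass to a real Jordan basis of $A$. This transforms $I+A_GA_G^{\mathsf T}+\Sigma_G$ by a fixed congruence and changes its determinant by a constant factor. In this basis, the diagonal entry associated with $z_i$ is $O(G^{2k}e^{2G\max\{\operatorname{Re}z_i,0\}})$. Hadamard's inequality bounds the determinant by $O(G^{2k^2}4^{hG})$. ∎

## Appendix B: Proof of Lemma 4

Latencies are nonnegative, so we may assume $a\ge1$. We fix the value of $\Theta$ and average over it at the end.

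Let $s=t-a-u^*\ge0$ and condition on $\mathcal F_s$. The bits before time $s$ are then fixed. The update at time $t$ is one of at most $2^{a+u^*}$ candidates, one for each value of $(B_s,\dots,B_{t-1})$.

Consider a candidate $(U,\hat X)$ with $t-U<a$. Then $U-s>u^*$, so $X_U$ is conditionally Gaussian with covariance $V(U-s)\succeq V(u^*)$. Also $I+V(u^*)/\varepsilon^2\succeq r^{-2}(I+V(u^*)/D)$. By Lemma 1, this candidate is accurate with conditional probability at most $2^{k/2}r^k2^{-\varphi(u^*)}$.

Whichever candidate the transmitter selects, the probability in the lemma is therefore at most
$$2^{a+u^*}\,2^{k/2}r^k2^{-\varphi(u^*)}=2^{a-\ell+k/2}r^k\le r^{-2}.\qquad∎$$

## Appendix C: Proof of Lemma 5

Fix the value of $\Theta$ and let $m=\lceil N/T'\rceil$. We bound the probability that $m$ useful updates, with stamps pairwise at least $g$ apart, are delivered by time $N$.

Such a family is specified by its last delivery time $s\le N$, the string $(B_0,\dots,B_{s-1})$, and the set of its $m$ delivery times. For each $s$ there are at most $2^s\binom Nm$ specifications, and each one fixes all the stamps and estimates. We need only consider specifications whose stamps are at least $g$, are pairwise at least $g$ apart, and have maximum at least $s-a-T'$.

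For such a specification, Condition A and Lemma 1 show that all $m$ estimates are accurate with probability at most
$$(\sqrt K\varepsilon^k)^m\,2^{-h(s-a-T')}.$$
We have $\binom Nm\le(eT')^m$ and $s\le mT'$. The total probability is thus at most
$$N2^{a+T'}\big(2^{(1-h)T'}eT'\sqrt K\,\varepsilon^k\big)^m=N2^{a+T'}\big(eT'\sqrt K\,r^{-2}\big)^m,$$
where we used $2^{(1-h)T'}=2^{kr}r^{-k-2}$ and $\varepsilon^k=r^k2^{-kr}$. For large $r$, the last expression in parentheses is at most $\frac12$. The bound then tends to zero as $N\to\infty$, uniformly in $\Theta$.

Outside this event, cover the useful stamps greedily by intervals $[U,U+g)$, each starting at the smallest uncovered stamp. The starting points are at least $g$ apart, so at most $m-1\le N/T'$ intervals are used. ∎

## Appendix D: Proof of Lemma 6

For a positive definite $k\times k$ matrix $Q$, let
$$d_i(Q)=\min\{v^{\mathsf T}Qv:\ v_i=1,\ v_j=0\text{ for }j>i\},$$
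and let $v^{(i)}(Q)$ be the minimizer. The $d_i(Q)$ are the pivots of the $LDL^{\mathsf T}$ factorization, so their product is $\det Q$. They are monotone in $Q$, and they are at least $1$ if $Q\succeq I$. Put
$$q_i=\lceil\tfrac12\log d_i(\Gamma)\rceil,\qquad q=\sum_iq_i\le\rho+k,\qquad\lambda_i(u)=\tfrac12\log d_i(\Gamma_u)\ge0 .$$

*Scheduling the digits.* Call a pair of integers $(i,p)$ *available at $u$* if $\lambda_i(u)+b\le p<q_i$. A pair available at $u$ is also available at every smaller index. At least $q-\frac12\log\det\Gamma_u-k(b+1)$ pairs are available at $u$.

For $u=n,n-1,\dots,1$, assign to $u$ an available pair $(i,p)$ that has not yet been used, if there is one, and set
$$\beta_u=\big\lfloor2^{-p}\,v^{(i)}(\Gamma_u)^{\mathsf T}Z_u+\theta\big\rfloor\bmod2 .$$
If there is none, call $u$ idle and set $\beta_u=0$. The assignment is deterministic.

Let $n'$ be the number of pairs used. If no index is idle, then $n'=n$. Otherwise let $u$ be the smallest idle index. All pairs available at $u$ have already been used, and each of the $u-1$ remaining indices uses one more pair. Thus $n'\ge q-\lambda-k(b+1)-1$. In both cases,
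$$q-n'\le\max\{\rho+k-n,\ \lambda+k(b+1)+1\}. \tag{15}$$

*Counting the candidates.* Let $\mathcal C$ be the set of $y\in\mathbb Z^k$ that satisfy both of the following.

(a) For every $i$, $\ -2^{q_i+b-1}\le v^{(i)}(\Gamma)^{\mathsf T}(y-\bar Y)<2^{q_i+b-1}$.

(b) Whenever $(i,p)$ is assigned to $u$, $\ \lfloor2^{-p}v^{(i)}(\Gamma_u)^{\mathsf T}y+\theta\rfloor\equiv\beta_u\pmod2$.

The constraints with index $i$ involve only $y_1,\dots,y_i$. Fix $y_1,\dots,y_{i-1}$. Then (a) confines $y_i$ to exactly $2^{q_i+b}$ consecutive integers. Each used pair $(i,p)$ prescribes the value of a function of the form
$$f_p(y_i)=\lfloor2^{-p}y_i+c_p\rfloor\bmod2,$$
where $c_p$ is a fixed real number. The levels $p$ are distinct, and $f_p$ has period $2^{p+1}$, which divides $2^{q_i+b}$. We may therefore count $y_i$ modulo $2^{q_i+b}$.

Impose these constraints in increasing order of $p$. The shift $y_i\mapsto y_i+2^p$ flips $f_p$ and preserves every $f_{p'}$ with $p'<p$. Each constraint therefore removes exactly half of the remaining values, whatever the offsets $c_p$ are. Multiplying over $i$ gives
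$$|\mathcal C|=2^{q+kb-n'}.$$

*The code.* A point of $\mathcal C$ is encoded by $0$ followed by its index in $\mathcal C$. By (15), this takes $1+q+kb-n'\le\Lambda$ bits. Any other point $y$ is encoded by $1$ followed by Elias codes [19] for the signed coordinates of $y-\operatorname{round}(\bar Y)$. This takes at most $C(1+\log(1+|y-\bar Y|))$ bits. The code is prefix-free, and $L>\Lambda$ implies $Y\notin\mathcal C$.

*The probability of missing the list.* By Markov's inequality for the square, $Y$ violates (a) at index $i$ with probability at most $d_i(\Gamma)4^{-(q_i+b-1)}\le4^{1-b}$.

For real $x,x'$ we have $\mathbb P(\lfloor x+\theta\rfloor\ne\lfloor x'+\theta\rfloor)\le|x-x'|$. Hence $Y$ violates (b) at $u$ with probability at most
$$2^{-p}\,\mathbb E\big|v^{(i)}(\Gamma_u)^{\mathsf T}(Y-Z_u)\big|\le2^{\lambda_i(u)-p}\le2^{-b}.$$
It follows that $\mathbb P(Y\notin\mathcal C)\le(n+2k)2^{-b}$.

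Finally, $\Gamma\succeq I$ implies $\mathbb E|Y-\bar Y|^2\le\operatorname{tr}\Gamma\le k4^\rho$. We also have
$$\log(1+|Y-\bar Y|)\le\rho+\log(1+2^{-\rho}|Y-\bar Y|),$$
and $\log^4(1+x)\le Cx^2$ for $x\ge0$. Therefore $\mathbb E[L^4\mathbf 1\{Y\notin\mathcal C\}]\le C(1+\rho)^4$. The Cauchy-Schwarz inequality gives (9). ∎

## Appendix E: Proof of Proposition 1

Fix $\Theta$, and let $\mathcal G_s$ be generated by the sampling times up to $s$ and the corresponding samples. The event that these times are exactly $t_1<\dots<t_i$ is determined by $X_{t_1},\dots,X_{t_i}$. On that event, the conditional law of the source given $\mathcal G_s$ is therefore its Gaussian conditional law given these values.

Any sampling time $U>s$ is at least $6/w$ away from $t_1,\dots,t_i$. For each fixed $U$ with this separation, (14) gives $\operatorname{Cov}(X_U\mid X_{t_1},\dots,X_{t_i})\succeq\eta I$.

Now repeat Appendix B with $\mathcal G_s$ in place of $\mathcal F_s$, with $u^*=0$, and with $\eta I$ in place of $V(u^*)$, counting only candidates whose stamps have this separation. This proves Lemma 4 with $\ell$ replaced by
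$$\ell'=\tfrac k2\log(1+\eta/D)=kr+O(1).$$
Lemma 5 and the rest of Section III-A apply unchanged, with $h=0$ and $T=kr$. They give $\mathrm{AoI}\ge\ell'+kr/2-O(\log r)$, which is the claim. ∎
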